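\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\busy}{\operatorname{busy}}

\begin{document}

\title{A Short Proof of Reversibility for Neely's\\ Multi-Channel Multiple Access Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Neely's steady state theorem for an access point whose channels are shared by persistent and non-persistent users. The assumptions are the original ones: Poisson arrivals, exponential holding times, arbitrary positive rate parameters, and an access probability that depends only on the number of busy channels and is positive until all are busy. The idea is to record the number of busy channels as one extra, redundant coordinate. The product form is then a product of edge ratios in a single birth-death diagram, and one cancellation gives detailed balance for every type of transition. No auxiliary Markov chain or general product-form theorem is needed.
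\end{abstract}

\section{Introduction}

Suppose that wireless devices share $m$ interchangeable channels at one access point, with at most one upload per channel. An access attempt made while $b$ channels are busy succeeds with probability $\theta(b)$, where
\begin{equation}\label{eq:theta}
0<\theta(b)\leq 1 \quad \forall b\in\{0,\ldots,m-1\}, \qquad \theta(m)=0.
\end{equation}
For instance, a device that looks for an idle channel in a uniformly random set of $s$ channels, $1\leq s\leq m$, has $\theta(b)=1-\binom{b}{s}/\binom{m}{s}$.

Two populations compete for the channels:
\begin{itemize}
\item \emph{Non-persistent users} belong to $k$ classes. Class $i$ arrives as a Poisson process of rate $\lambda_i$. Each arrival makes one attempt and, if successful, holds a channel for an exponential time of rate $\mu_i$.
\item \emph{Persistent users}, numbered $1,\ldots,n$, are idle ($I$), waiting ($W$), or transmitting ($T$). User $j$ passes from $I$ to $W$ at rate $\alpha_j$ and back at rate $\beta_j$. While waiting it makes attempts at rate $u_j$. A success puts it in state $T$, from which it returns to $W$ at rate $v_j$.
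\end{itemize}

Neely \cite{neely} proved that the resulting continuous time Markov chain (CTMC) is reversible and has a product-form steady state. The point that needs explanation is the factor $\theta(b)$, through which the rates of each user depend on all the others.

This paper assigns that factor to a separate counter, which records the number of busy channels. The counter steps up with weight $\theta(b)$ and down with weight $1$. A successful access is then a simultaneous step of a user and of the counter, and its rate is the product of their two weights. Each weight now depends on a single coordinate, so the non-persistent classes, the persistent users, and the coupling between them can all be treated alike. The steady state is read off as it is for a one-dimensional birth-death chain.

\subsection{Related work}

The model and the theorem are from \cite{neely}, whose arXiv numbering is used here. That work guesses the distribution and substitutes it into the detailed balance equations. It does so first for $n=0$ (its Theorem 1), and then in general (its Theorem 2) with a separate calculation for each of three transition types. We know of no other published proof for this particular model. The case of one non-persistent class with random scanning is Erlang's ideal grading, on which see \cite{grading}.

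A second proof can be assembled from standard results in Kelly's book \cite{kelly}. One solves each user's chain in a system with unlimited channels, forms the independent product, truncates it to $m$ channels \cite[Corollary 1.10]{kelly}, and rescales the rates across each of the $m$ cuts between occupancy levels \cite[Lemma 1.9]{kelly}. The argument below replaces these four stages, and the three calculations of \cite{neely}, by one cancellation on the original finite state space.

The ideas behind it have earlier sources. Multiplying ratios of forward to backward rates is the classical solution of a birth-death chain, and it also underlies Kolmogorov's criterion \cite[Chapter 1]{kelly}. The closest general principle is that of Marin and Rossi \cite{marin-rossi}, who obtain reversibility and product forms for synchronized reversible automata. The counter can be regarded as a component that synchronizes with the users. None of these results is invoked. The contribution here is the choice of the extra coordinate and the short direct proof that it allows.

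\section{Persistent and non-persistent users}

Fix integers $m\geq1$ and $k,n\geq0$. All of $\lambda_i,\mu_i,\alpha_j,\beta_j,u_j,v_j$ are positive. Write $\rho_i=\lambda_i/\mu_i$. Empty products equal $1$.

\subsection{Markov chain model}

Let $w=(x_1,\ldots,x_k;a_1,\ldots,a_n)$, where $x_i\in\{0,1,2,\ldots\}$ counts the class $i$ uploads in progress and $a_j\in\{I,W,T\}$ is the activity of persistent user $j$. The state space $\mathcal{S}$ is the finite set of such vectors that satisfy
\[
\busy(w):=\sum_{i=1}^k x_i+\sum_{j=1}^n 1_{\{a_j=T\}}\leq m.
\]
Each coordinate moves along its own row of the following diagram:
\begin{align}
x_i:&\quad 0\xrightleftharpoons[\mu_i]{\lambda_i}1\xrightleftharpoons[2\mu_i]{\lambda_i}2\xrightleftharpoons[3\mu_i]{\lambda_i}\cdots\xrightleftharpoons[m\mu_i]{\lambda_i}m \label{eq:row-x}\\
a_j:&\quad I\xrightleftharpoons[\beta_j]{\alpha_j}W\xrightleftharpoons[v_j]{u_j}T \label{eq:row-a}
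\end{align}
Adjacent positions in a row form an \emph{edge} $e$, with a forward label $f_e$ written above it and a backward label $d_e$ written below it.

For $w,z\in\mathcal{S}$, call $w\to z$ a \emph{forward move} if $z$ is obtained from $w$ by shifting one coordinate to the right across one edge $e$. The transition rates between these two states are
\begin{equation}\label{eq:rates}
q_{w,z}=\begin{cases} f_e\,\theta(\busy(w)) & \text{if $\busy(z)=\busy(w)+1$,}\\ f_e & \text{if $\busy(z)=\busy(w)$,}\end{cases}
\qquad\quad q_{z,w}=d_e.
\end{equation}
All other rates are zero. These are exactly the rates of \cite[Section III-A]{neely}.

Both rates in \eqref{eq:rates} are positive, because a move that takes a channel starts with $\busy(w)<m$. Shifting a coordinate to the left never leaves $\mathcal{S}$. So every state is connected in both directions to the empty state $(0,\ldots,0;I,\ldots,I)$, and the CTMC is irreducible.

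\subsection{Basic Markov chain theory}

A finite irreducible CTMC has exactly one steady state distribution. It is \emph{reversible} when some probability mass function $p$ satisfies the detailed balance equations
\begin{equation}\label{eq:detail}
p(w)q_{w,z}=p(z)q_{z,w}\quad\forall w,z\in\mathcal{S}.
\end{equation}
Summing over $z$ shows that such a $p$ is the steady state distribution \cite[Chapter 1]{kelly}. The proof of the theorem needs no other background.

\subsection{Steady state probabilities}

\begin{thm}[Neely]\label{thm:main}
For all positive rate parameters and every $\theta$ that satisfies \eqref{eq:theta}, the CTMC is reversible, and its steady state distribution on $\mathcal{S}$ is
\begin{equation}\label{eq:p}
p(w)=B\left(\prod_{r=0}^{\busy(w)-1}\theta(r)\right)\left(\prod_{i=1}^k\frac{\rho_i^{x_i}}{x_i!}\right)\prod_{j=1}^n\left(\frac{\alpha_j}{\beta_j}\right)^{1_{\{a_j=W\}}}\left(\frac{\alpha_ju_j}{\beta_jv_j}\right)^{1_{\{a_j=T\}}},
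\end{equation}
where $B>0$ is the normalizing constant.
\end{thm}

\begin{IEEEproof}
Add to the diagram \eqref{eq:row-x}--\eqref{eq:row-a} a counter row, in which state $w$ has position $\busy(w)$:
\[
\busy:\quad 0\xrightleftharpoons[1]{\theta(0)}1\xrightleftharpoons[1]{\theta(1)}2\xrightleftharpoons[1]{\theta(2)}\cdots\xrightleftharpoons[1]{\theta(m-1)}m
\]
Let $L(w)$ be the set of edges, in all rows, that lie to the left of the position of $w$. Define $p(w)=B\prod_{e\in L(w)}f_e/d_e$. Read row by row, this is \eqref{eq:p}.

A forward move $w\to z$ enlarges $L(w)$ by the edges that it crosses, which include a counter edge exactly when it takes a channel. Thus \eqref{eq:rates} says that $q_{w,z}$ is the product of the forward labels of these edges, and $q_{z,w}$ is the product of their backward labels. Therefore
\[
\frac{p(z)}{p(w)}=\prod_{e\in L(z)\setminus L(w)}\frac{f_e}{d_e}=\frac{q_{w,z}}{q_{z,w}}.
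\]
Both rates vanish between states not joined by a forward move, so \eqref{eq:detail} holds.
\end{IEEEproof}

This is Theorem 2 of \cite{neely}, and the case $n=0$ is its Theorem 1(a). The counter row serves only to factor the rates. The number of busy channels need not be a Markov chain by itself.

\subsection{Calculating $B$ and the marginal probabilities}

The remaining parts of \cite[Theorem 1]{neely} follow by grouping states according to the position of the counter. Let $\rho=\sum_{i=1}^k\rho_i$ and $h(b)=\prod_{r=0}^{b-1}\theta(r)$, and define coefficients $F_b$ by
\begin{equation}\label{eq:F}
\sum_{b=0}^\infty F_b\,y^b=\exp(\rho y)\prod_{j=1}^n\left[1+\frac{\alpha_j}{\beta_j}+y\,\frac{\alpha_ju_j}{\beta_jv_j}\right].
\end{equation}
The product over $j$ is the polynomial introduced in \cite[Section III-D]{neely}. Let $F_b^{(j)}$ denote the coefficients obtained when its $j$th factor is omitted.

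\begin{cor}\label{cor:sums}
Under the assumptions of Theorem \ref{thm:main}, the steady state satisfies
\[
P[\busy=b]=B\,h(b)F_b\quad\forall b\in\{0,\ldots,m\},\qquad
B=p(0,\ldots,0;I,\ldots,I)=\frac{1}{\sum_{b=0}^m h(b)F_b},
\]
and for each persistent user $j$,
\[
P[a_j=I]=B\sum_{b=0}^m h(b)F^{(j)}_b,\qquad
P[a_j=W]=\frac{\alpha_j}{\beta_j}P[a_j=I],\qquad
P[a_j=T]=B\,\frac{\alpha_ju_j}{\beta_jv_j}\sum_{b=1}^{m}h(b)F^{(j)}_{b-1}.
\]
\end{cor}

\begin{IEEEproof}
Substitute $\exp(\rho y)=\prod_{i=1}^k\sum_{x_i\geq0}(\rho_iy)^{x_i}/x_i!$ into \eqref{eq:F} and multiply out. For $b\leq m$, the terms of degree $b$ correspond to the states $w$ with $\busy(w)=b$. By \eqref{eq:p}, the term of $w$ has coefficient $p(w)/(B\,h(b))$. Adding these coefficients gives $P[\busy=b]$, and summing over $b$ gives $B$. At the empty state all factors of \eqref{eq:p} other than $B$ equal $1$. Finally, requiring $a_j$ to be $I$, $W$, or $T$ amounts to keeping only the first, second, or third term of the $j$th factor in \eqref{eq:F}.
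\end{IEEEproof}

When $n=0$ we have $F_b=\rho^b/b!$, which gives parts (b) and (c) of \cite[Theorem 1]{neely}. For general $n$, start from these same numbers and multiply in the $n$ linear factors one at a time, discarding powers above $y^m$. This yields $F_0,\ldots,F_m$ and $B$ in $O(k+m(n+1))$ real arithmetic operations. It is the familiar convolution method for normalizing constants \cite{buzen}, and it can take the place of the discrete Fourier transform in \cite{neely}.

\section{Validation on a test case}

The first example of \cite[Section IV]{neely} can be checked by hand. It has $m=5$, $s=2$, $\rho=1/2$, and three persistent users with $\alpha_j=\beta_j=1$, $u_j=5$, $v_j=10$. The series \eqref{eq:F} is $\exp(y/2)(2+y/2)^3$, and Table \ref{tab:test} lists the quantities needed in Corollary \ref{cor:sums}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|}
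\hline
$b$ & 0 & 1 & 2 & 3 & 4 & 5\\ \hline\hline
$\theta(b)$ & 1 & 1 & 0.9 & 0.7 & 0.4 & 0\\ \hline
$h(b)$ & 1 & 1 & 1 & 0.9 & 0.63 & 0.252\\ \hline
$F_b$ & 8 & 10 & 11/2 & 43/24 & 19/48 & 31/480\\ \hline
$F_b^{(j)}$ & 4 & 4 & 7/4 & 11/24 & 1/12 & 11/960\\ \hline
\end{tabular}
\caption{Exact values for five channels and three identical persistent users.}
\label{tab:test}
\end{table}

The table gives $1/B=25.37815$, and so
\[
P[a_j=I]=P[a_j=W]=10.2178875\,B\approx0.4026,\qquad P[a_j=T]=4.942375\,B\approx0.1947.
\]
The steady state success probability of a non-persistent arrival is $\sum_{b=0}^5\theta(b)P[\busy=b]=24.1785\,B\approx0.9527$. These numbers match the exact values reported in \cite{neely}.

\section{Conclusion}

The coupling in Neely's model can be drawn as one more row of the users' birth-death diagram. With that row in place, the steady state probability of a state is proportional to the product of the edge ratios to its left. Detailed balance holds because a move changes this product by the ratios of the edges it crosses. This proves the full theorem under its original assumptions. The argument needs every transition to have a reverse, so it does not address the non-reversible variant left open in \cite{neely}.

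\end{document}
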